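\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\bo}{\boldsymbol\omega}
\newcommand{\bt}{\boldsymbol\theta}
\newcommand{\bw}{\mathbf{w}}

\title{Meta-learning with an even number of descent steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MAML learns an initialization by differentiating through an inner loop of gradient steps.
In mixed linear regression with a single inner step, the best learning rate for meta-training is known to be negative.
In practice the inner loop has several steps, and we ask how many of them should go uphill.
For high-dimensional Gaussian data, the answer obeys a parity law: the number of positive learning rates in an optimal schedule is always even.
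With one step that number must be zero, which recovers the known result.
With two steps, both optimal rates are positive.
If momentum is allowed, we obtain the optimal inner loop of every length in closed form.
It has exactly one negative rate when the length is odd, and none when it is even.
Its rates are real for all lengths if and only if each task has at least four training points per parameter.
Finally, for standard MAML with a shared rate and any even number of steps, we prove that every negative rate is strictly worse than an explicit positive one.
The inner loop must be unstable to be useful in this model, but the sign of its learning rates depends on its length.
\end{abstract}

\section{Introduction}

Meta-learning uses a collection of related tasks to prepare a model for a new task with little data.
In MAML \citep{finn}, an inner loop adapts the parameters to each task by gradient steps, and an outer loop optimizes their common starting point.
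The inner loop used in meta-training need not be the one used at test time, so its learning rates are free hyperparameters.

\citet{bern} computed the test loss of one-step MAML in mixed linear regression, and showed that in the overparameterized model it is minimized by a negative training learning rate.
A natural reading is that the inner loop should perform gradient ascent.
However, MAML is usually run with several inner steps, sometimes with a separate rate for each \citep{anton}.
One step cannot distinguish a preference for ascent from other rules that agree with it when only one sign is to be chosen.

In this work we ask: \emph{in the best inner loop with $k$ steps, how many learning rates are negative?}
We keep the model of \citet{bern}, and let $\gamma$ be the limiting ratio of the dimension to the number of training points per task.
We prove the following.

\begin{itemize}
\item For every $k$ and $\gamma$, an optimal schedule of $k$ learning rates contains no zero and an even number of positive rates. For $k=2$, both are positive.

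\item Among all inner loops with momentum, the optimal one is given explicitly by a Chebyshev polynomial. It has one negative rate for odd $k$ and none for even $k$. For $\gamma\le1/4$ all other rates are positive, so momentum is unnecessary. For $\gamma>1/4$, an explicit fraction of the rates is complex as $k\to\infty$.

\item If all steps share one rate and $k$ is even, then any $\alpha\le0$ is strictly worse than $2/(1+\gamma)-\alpha$, for every $\gamma$. If $k$ is odd, the optimal shared rate is negative for very small and very large $\gamma$. At any fixed $\gamma$, it is positive for all large $k$.
\end{itemize}

\section{Related work}

The closest work is \citet{bern}, whose optimal rate in the overparameterized case is our case $k=1$.
Later studies of the same problem considered the choice of the adaptation rate \citep{zou}, general covariances with an outer loop trained by SGD \citep{huang}, and bounds on the error of minimum-norm solutions \citep{chen,ju}.
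In particular, \citet{huang} examined how the excess risk changes as the training rate moves from negative to positive values.
These analyses of MAML use one inner step.
Negative rates have also been observed when per-parameter rates are meta-learned in image classification \citep{star}.

For several inner steps, \citet{ji} proved convergence of the outer loop, and \citet{charles} described the inner loop on quadratic losses as a polynomial distortion of the objective.
We are not aware of earlier work that determines the multi-step schedule with the smallest test loss, or the signs of its rates.

Representing a gradient method by a polynomial is classical \citep{young}.
\citet{ped} combined this with the Marchenko--Pastur law and Chebyshev polynomials of the second kind, to find the method with the fastest average convergence.
We use the same basis for a different objective, whose optimum is a divergent method.
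Negative steps are also useful in min-max optimization \citep{shug}, for unrelated reasons.
Our reduction of the test loss relies on the risk of Gaussian least squares \citep{belkin}, and on bidiagonalization of Gaussian matrices \citep{dumitriu}.

\section{Meta-learning and multi-step MAML}
\label{sec:maml}

There are $m$ tasks.
Each has training data $(X_t,\mathbf y_t)$ with $n_t$ rows and validation data $(X_v,\mathbf y_v)$ with $n_v$ rows, in dimension $p$.
The training loss of a task is $\mathcal L(\bt)=|\mathbf y_t-X_t\bt|^2/2n_t$, with Hessian $S=X_t^TX_t/n_t$.
Starting at the meta-parameter, $\bt_0=\bt_{-1}=\bo$, the inner loop runs
\begin{equation}
\label{inner}
\bt_j=\bt_{j-1}-\alpha_j\nabla\mathcal L(\bt_{j-1})+c_j(\bt_{j-1}-\bt_{j-2}),\qquad j=1,\dots,k,
\end{equation}
with real coefficients that do not depend on the data.
By induction, $\bt_k=\bo+q(S)\nabla\mathcal L(\bo)$ for a polynomial $q$ of degree less than $k$.
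We call
\begin{equation}
f(s)=1+s\,q(s)
\end{equation}
the \emph{filter} of the inner loop.
Its \emph{rates} are the reciprocals of its roots, counted with multiplicity.
We compare three classes.

\begin{itemize}
\item A \emph{shared rate} has $c_j=0$ and $\alpha_j=\alpha$, so $f(s)=(1-\alpha s)^k$. This is standard MAML.
\item A \emph{schedule} has $c_j=0$, so $f(s)=\prod_j(1-\alpha_js)$.
\item With \emph{momentum}, $f$ is any real polynomial of degree at most $k$ with $f(0)=1$. Indeed, a step without momentum followed by one with momentum multiplies $f$ by $(1-\alpha s)(1-\alpha's)-c\alpha s$, which can be any quadratic with constant term $1$. A conjugate pair of complex rates is therefore realized in real arithmetic.
\end{itemize}

The outer loop minimizes the sum over tasks of $|\mathbf y_v-X_v\bt_k|^2$.
We denote by $\bo^\star$ the minimizer nearest to a fixed initial condition $\bo_0$.
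At test time, $\bo^\star$ is adapted by one step of rate $\alpha_r$ on $n_r$ points of a new task.
The test loss $\overline{\mathcal L}^{test}$ is half the squared prediction error on a fresh point of that task, averaged over all randomness.

\section{Mixed linear regression}
\label{sec:model}

As in \citet{bern}, each task draws $\bw\sim\mathcal N(\bw_0,\nu^2I_p/p)$ and has labels $\mathbf y=X\bw+\mathbf z$.
The entries of $X$ are $\mathcal N(0,1)$, those of $\mathbf z$ are $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and all draws are independent.
We fix $k,n_v,\sigma,\nu$ and let
\begin{equation}
p,n_t\to\infty,\qquad p/n_t\to\gamma\in(0,\infty).
\end{equation}
The spectrum of $S$ converges to the Marchenko--Pastur law $\mu$ with ratio $\gamma$ and mean $1$, whose upper edge is $s_+=(1+\sqrt\gamma)^2$.
The total number of validation points, $N=n_vm$, may be smaller or larger than $p$.
We assume only that $|N-p|\ge4$ and that $N$ grows at most polynomially in $p$.

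\section{Results}

\subsection{The gain of an inner loop}

For a nonzero real polynomial $f(s)=f(0)+s\,q(s)$, define the \emph{gain}
\begin{equation}
\label{gain}
G(f)=\frac{\int f^2\,d\mu}{f(0)^2+\gamma\int s\,q^2\,d\mu}.
\end{equation}
The following preliminary result shows that the inner loop affects the limiting test loss only through this number.

\begin{theorem}
\label{thm:loss}
In the setting of sections \ref{sec:maml} and \ref{sec:model}, let $h^r=(1-\alpha_r)^2+\alpha_r^2(p+1)/n_r$. Then
\begin{gather}
\label{test}
\overline{\mathcal L}^{test}=\frac{\sigma^2}{2}\Big(1+\frac{\alpha_r^2p}{n_r}\Big)+\frac{h^r}{2}\Big(\nu^2+\E|\bo^\star-\bw_0|^2\Big),\\
\label{error}
\E|\bo^\star-\bw_0|^2=\Big(1-\frac Np\Big)_+|\bo_0-\bw_0|^2+(1+o(1))\,\frac{\min(N,p)}{|N-p|-1}\Big(\nu^2+\frac{\sigma^2}{G(f)}\Big),
\end{gather}
where $o(1)$ is uniform over all filters of degree at most $k$.
\end{theorem}

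\begin{proof}
See section \ref{pf:loss} of the Appendix.
\end{proof}

We call an inner loop \emph{optimal} in its class if it maximizes $G$.
The same loops are optimal in the overparameterized and underparameterized cases.
Because the error term is uniform, minimizers of the exact test loss approach the optimal loops.
Thus the signs of optimal rates found below also hold at all sufficiently large finite $p$ (section \ref{pf:loss}).

With no inner loop, $G=1$.
One step gives $G=((1-\alpha)^2+\gamma\alpha^2)/(1+\gamma\alpha^2)$, the ratio that appears in \citet{bern}.
In general $G(f)\le\int f^2d\mu$ for a filter $f$.
Hence a stable inner loop, meaning one with $|f|\le1$ on the spectrum, is never better than no inner loop.
Instability can come from negative rates or from large positive ones, and the remaining results decide between the two.

\subsection{Schedules of learning rates}

Define the threshold
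\begin{equation}
\underline G_k=\frac1\gamma\Big(1+\gamma+2\sqrt\gamma\cos\frac{\pi}{k+1}\Big).
\end{equation}

\begin{theorem}
\label{thm:parity}
Let $k\ge1$ and $\gamma>0$.
\begin{enumerate}
\item[(a)] A filter of degree at most $k$ with $G(f)>\underline G_k$ has degree exactly $k$ and an even number of positive rates.
\item[(b)] An optimal schedule of $k$ steps exists, and its gain exceeds $\underline G_k$. Therefore every optimal schedule has no zero rate and an even number of positive rates.
\item[(c)] For $k=2$, both rates of every optimal schedule are positive.
\end{enumerate}
\end{theorem}

\begin{proof}
See section \ref{pf:parity} of the Appendix for (a) and (b), and section \ref{pf:even} for (c).
\end{proof}

The parity has a simple interpretation.
The residual seen by the outer loop mixes the validation labels, with weight $f(0)$, and the training labels, through $q$.
The training labels carry the most signal near the top of the spectrum.
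The two contributions reinforce each other when $f$ has the same sign there as at zero, and this requires an even number of sign changes.
A linear filter cannot change sign twice, so it must grow from $f(0)=1$ without changing sign at all, which means a negative rate.

\subsection{The optimal inner loop}

Let $U_j$ be the Chebyshev polynomials of the second kind, $U_j(\cos\phi)=\sin((j+1)\phi)/\sin\phi$, and put
\begin{equation}
P_j(s)=U_j\Big(\frac{s-1-\gamma}{2\sqrt\gamma}\Big).
\end{equation}

\begin{theorem}
\label{thm:opt}
Let $k\ge1$. The equation $\sin((k+1)\vartheta)+\sqrt\gamma\sin((k+2)\vartheta)=0$ has a unique solution $\vartheta_k$ in $\big(\frac{\pi}{k+2},\frac{\pi}{k+1}\big)$. Put $\lambda_k=1+\gamma+2\sqrt\gamma\cos\vartheta_k$.
\begin{enumerate}
\item[(a)] Among inner loops of $k$ steps with momentum, the optimal filter is unique and equals
\begin{equation}
\label{fk}
f_k(s)=\frac{1-sP_k(s)/\sqrt{\gamma\lambda_k}}{1-s/\lambda_k},\qquad\text{with}\quad G(f_k)=\frac{\lambda_k}{\gamma}.
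\end{equation}
\item[(b)] It has exactly one real negative rate if $k$ is odd, and none if $k$ is even.
\item[(c)] If $\gamma\le1/4$, its other $2\lfloor k/2\rfloor$ rates are real, positive and distinct. In this case $f_k$ is also the optimal schedule, unique up to the order of the steps.
\item[(d)] If $\gamma>1/4$, the fraction of its rates that are not real converges, as $k\to\infty$, to
\begin{equation}
\label{fraction}
\frac2\pi\arccos\frac{1+\gamma}{\sqrt{\gamma\,(4+s_+)}}>0 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
See section \ref{pf:opt} of the Appendix.
\end{proof}

For $k=1$, Eq.~\ref{fk} gives $\alpha=-(1+\sqrt{1+4\gamma})/(2\gamma)$, the limit of the rate found by \citet{bern}.
Table \ref{tab} shows the next cases.
At $\gamma=1$, Eq.~\ref{fraction} says that half of the rates of a long optimal loop are complex.

\begin{table}[ht]
\centering
\begin{tabular}{ccc}
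steps $k$ & optimal rates & gain\\ \hline
$1$ & $-4.83$ & $5.83$\\
$2$ & $2.14,\ \ 5.07$ & $7.34$\\
$3$ & $-17.8,\ \ 0.93,\ \ 1.36$ & $7.99$
\end{tabular}
\caption{Optimal schedules at $\gamma=1/4$, evaluated from Eq.~\ref{fk}. The gain tends to $9$ as $k\to\infty$.}
\label{tab}
\end{table}

The optimal gain increases to $G_\infty=s_+/\gamma$, with a gap asymptotic to $\pi^2/(\sqrt\gamma k^2)$.
For $k\ge2$, the location of $\vartheta_{k-1}$ gives $G(f_{k-1})<\underline G_k$, and section \ref{pf:parity} shows that $k$ positive rates can approach $\underline G_k$.
Negative rates and momentum together are therefore worth less than one additional descent step.

\subsection{A shared learning rate}

We now return to standard MAML, and write $G_k(\alpha)=G\big((1-\alpha s)^k\big)$.

\begin{theorem}
\label{thm:shared}
For $k\ge2$ and $\gamma>0$, the function $G_k$ attains its maximum on $\mathbb R$.
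\begin{enumerate}
\item[(a)] If $k$ is even, then for every $\gamma>0$,
\begin{equation}
\label{reflect}
G_k\Big(\frac{2}{1+\gamma}-\alpha\Big)>G_k(\alpha)\qquad\text{for all }\alpha\le0 .
\end{equation}
In particular, every optimal shared rate is positive.
\item[(b)] If $k$ is odd and fixed, every optimal shared rate is negative when $\gamma$ is sufficiently small or sufficiently large.
\item[(c)] Fix $\gamma$ and let $k\to\infty$. Every schedule with no positive rate has gain at most $G_\infty\big(1-\frac{3+o(1)}{4k}\big)$, whereas $G_k(4/s_+)=G_\infty\big(1-\frac{9+o(1)}{16k}\big)$. Hence every optimal shared rate is positive for all large $k$, of either parity.
\end{enumerate}
\end{theorem}

\begin{proof}
See sections \ref{pf:even} and \ref{pf:odd} of the Appendix.
\end{proof}

Part (a) reverses the one-step conclusion for every even length and every aspect ratio.
The optimal rate in (a) has gain above $1$, so it lies beyond the stability limit $2/s_+$.
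By (b) and (c), for large odd $k$ the sign changes at least twice as $\gamma$ increases.
Part (c) also measures the cost of pure ascent.
To come within $\epsilon$ of $G_\infty$ it needs at least order $1/\epsilon$ steps, while order $1/\sqrt\epsilon$ positive steps suffice.

\section{Discussion}

We optimized the inner loop of MAML over any number of steps in mixed linear regression.
The need for an unstable inner loop persists at every length, while the negative sign of the one-step optimum is the first case of a parity law.
An experiment that compares positive and negative rates can therefore reach opposite conclusions with one step and with two.
It will also miss the optimum if it excludes positive rates beyond the stability limit.

Two questions remain open within the model.
For $\gamma>1/4$ and $k\ge3$, we determined the parity of the number of negative rates in an optimal schedule without momentum, but not the number itself.
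For a shared rate and odd $k$, we did not locate the values of $\gamma$ where the sign changes.

Our results assume isotropic Gaussian data, a fixed number of validation points per task, and an outer loop solved exactly.
Limits in $k$ or $\gamma$ are taken after the limit in $p$.
We report no experiments.
In nonlinear networks, an unstable inner loop may leave the region where a quadratic model of the loss is accurate.

\section{Appendix}

\subsection{Definitions and moment inequalities}
\label{pf:defs}

Put $\kappa=\sqrt\gamma$ and $\delta=\kappa/(1+\gamma)\in(0,1/2]$.
The measure $s\,\mu(ds)$ is the law of $s=1+\gamma+\kappa x$, where $x$ has the semicircle density $\sqrt{4-x^2}/2\pi$ on $[-2,2]$.
We write $\av{\cdot}$ for the average over $x$.
Its odd moments vanish, and $\av{x^{2i}}$ is the Catalan number $\mathrm{Cat}_i$.
The polynomials $P_j$ are orthonormal for this average and satisfy
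\begin{equation}
\label{rec}
sP_j=\kappa P_{j+1}+(1+\gamma)P_j+\kappa P_{j-1},\qquad P_{-1}=0,\quad P_0=1.
\end{equation}
We also use the scalar variables
\[
\eta=\delta x\in[-1,1],\qquad y=\frac{s}{1+\gamma}=1+\eta .
\]
Expanding $y^n$ shows that $\av{x^jy^n\psi(x)}\ge0$ for all integers $j,n\ge0$ and every even function $\psi\ge0$.

\begin{lemma}
\label{lem:semi}
Let $n\ge0$ be an integer.
\begin{enumerate}
\item[(i)] $\av{x(x-\frac{10}{7})y^n}\ge0$.
\item[(ii)] If $\frac{10}{7}\le\xi\le2$, then $\av{(\xi-x)^2y^n}\ge\frac34\xi$.
\item[(iii)] If $\xi\in\mathbb R$ and $\av{x(x-\xi)y^n}\ge0$, then $\av{x^{2i+1}(x-\xi)y^{n-2i}}\ge0$ for $0\le2i\le n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau=1+x/2$.
Since $y=(1-2\delta)+2\delta\tau$, the power $y^n$ is a convex combination of the $\tau^j$.
It suffices to prove (i) and (ii) with $\tau^j$ in place of $y^n$.
Under the weight $\tau^j$, the variable $(x+2)/4$ has the law $\mathrm{Beta}(j+\frac32,\frac32)$.
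The mass $M_j=\av{\tau^j}$, and the mean $b_j$ and variance $V_j$ of $x$, are therefore given by
\[
M_0=1,\quad \frac{M_{j+1}}{M_j}=\frac{2j+3}{j+3},\qquad b_j=\frac{2j}{j+3},\qquad V_j=\frac{12(2j+3)}{(j+3)^2(j+4)}.
\]

(i) We have $V_j+b_j^2-\frac{10}{7}b_j=\frac{4(j-3)(2j-7)}{7(j+3)(j+4)}$, which is nonnegative for integer $j\ge0$.

(ii) We must show that $F_j(\xi)=M_j[V_j+(\xi-b_j)^2]/\xi\ge3/4$.
The ratio of consecutive values of $M_jV_j$ is $\frac{(2j+5)(j+3)}{(j+4)(j+5)}$, which exceeds $1$ for $j\ge2$.
Also $M_7V_7=\frac{1430}{128}\cdot\frac{204}{1100}>2$.
This settles $j\ge7$.
For $j\le6$ we have $V_j+b_j^2=\frac{4(j^2+j+3)}{(j+3)(j+4)}\le2<\xi^2$, so $F_j$ is increasing on $[\frac{10}{7},2]$.
The values at the left endpoint, exact for $j=3$ and otherwise rounded down, are
\[
\begin{array}{c|ccccccc}
j&0&1&2&3&4&5&6\\ \hline
F_j(10/7)&2.12&1.12&0.83&3/4&0.76&0.87&1.08
\end{array}
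\]

(iii) We may assume $\xi>0$ and $n\ge1$, as the other cases are immediate.
For $0<x<2$, write $\eta=\tanh t$, $A_a=(1+\eta)^a+(1-\eta)^a$ and $T_a=\tanh(at)$.
Pairing $x$ with $-x$, and using $T_a\le T_n$ for $a=n-2i$, gives
\begin{equation}
\label{pair}
\av{x^{2i+1}(x-\xi)y^a}=\av{1_{x>0}\,x^{2i+1}A_a(x-\xi T_a)}\ge\av{1_{x>0}\,\frac{x^{2i}A_a}{A_n}\cdot xA_n(x-\xi T_n)}.
\end{equation}
For integer $l\ge0$ we have $dT_l/d\eta=l\cosh^2t/\cosh^2(lt)$.
This derivative is nonincreasing, so $x-\xi T_n$ is convex in $x$.
As it vanishes at $0$, it is nonpositive up to some $x_*\in[0,2]$ and nonnegative afterwards.

Moreover $dT_l/d\eta\le\eta^{-2}$, because $l\sinh^2t\le\cosh^2(lt)$.
Thus $\eta A_l/A_{l+1}=(\eta^{-1}+T_l)^{-1}$ is nondecreasing.
Multiplying over $a\le l<n$ shows that $x^{2i}A_a/A_n$ is nondecreasing too.
The right side of Eq.~\ref{pair} is therefore at least the value of this factor at $x_*$ times $\av{1_{x>0}\,xA_n(x-\xi T_n)}=\av{x(x-\xi)y^n}\ge0$.
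\end{proof}

\begin{lemma}
\label{lem:kry}
For one task, let $\widehat H$ be the block matrix $\big(X_vS^{a+b}X_v^T/p\big)_{0\le a,b\le k}$.
Let $H=\big(\int s^{a+b}d\mu\big)_{0\le a,b\le k}\otimes I_{n_v}$, which is positive definite.
Then the maximum over the $m$ tasks of $\|\widehat H-H\|+\|\widehat H^{-1}-H^{-1}\|$ tends to zero in $L^r$, for every finite $r$.
\end{lemma}

\begin{proof}
Convergence of Wishart moments gives $\E\widehat H\to H$.
Given $S$, an entry of $X_vS^jX_v^T/p$ has variance at most $2\Tr S^{2j}/p^2$, and mean either $0$ or $\Tr S^j/p$.
The latter has variance $O(p^{-2})$ by the Gaussian Poincar\'e inequality.
The entries are polynomials of bounded degree in Gaussian variables, so hypercontractivity gives $\widehat H-\E\widehat H=O(p^{-1/2})$ in every $L^r$.

To control the inverse, we bidiagonalize $X_t$ in blocks.
All factorizations below are QR factorizations, with $n_v\times n_v$ triangular factors $R_j,R_j'$.
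Start from $X_v^T=Q_0R_0$.
For $j=0,\dots,k-1$, factor the part of $X_tQ_j$ orthogonal to $Q_0',\dots,Q_{j-1}'$ as $Q_j'R_j'$.
Then factor the part of $X_t^TQ_j'$ orthogonal to $Q_0,\dots,Q_j$ as $Q_{j+1}R_{j+1}$.
Each step exposes a block of $X_t$ orthogonal to all blocks exposed before, and this block is conditionally standard Gaussian.
Hence the diagonal entries of $R_j$ and $R_j'$ are $\chi$ variables, with $p-O(1)$ and $n_t-O(1)$ degrees of freedom respectively.

The part of $S^jX_v^T$ orthogonal to $X_v^T,\dots,S^{j-1}X_v^T$ is $n_t^{-j}Q_jR_jR_{j-1}'\cdots R_1R_0'R_0$.
Up to a constant of order one, the Gram determinant $\det\widehat H$ is thus a product of boundedly many variables $\chi_d^2/d$ with $d\to\infty$.
Each of its negative moments is bounded for large $p$.
Since $\|\widehat H^{-1}\|\le\|\widehat H\|^{(k+1)n_v-1}/\det\widehat H$, the inverse is bounded in every $L^r$.

The resolvent identity now gives $\widehat H^{-1}-(\E\widehat H)^{-1}=O(p^{-1/2})$ in every $L^r$.
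Taking a maximum over $m$ tasks costs a factor $m^{1/r}$, which is $o(p^{1/2})$ for large $r$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:loss}}
\label{pf:loss}

On a test task with parameter $\bw'$, the adapted parameter has error $(I-\alpha_rS_r)(\bo^\star-\bw')+\alpha_rX_r^T\mathbf z_r/n_r$, and $\E(I-\alpha_rS_r)^2=h^rI$.
This gives Eq.~\ref{test}, as in \citet{bern}.

On a training task, the validation residual is
\[
\mathbf y_v-X_v\bt_k=X_vf(S)(\bw-\bo)+X_vq(S)X_t^T\mathbf z_t/n_t+\mathbf z_v .
\]
Stacked over tasks, it equals $B(\bw_0-\bo)+\mathbf e$, where $B$ has row blocks $B_i=X_vf(S)$.
Given the inputs, $\mathbf e$ is centered, with block diagonal covariance $\Gamma$ whose blocks are
\[
\Gamma_i=\frac{\nu^2}{p}B_iB_i^T+\sigma^2\Big(I+\frac1{n_t}X_vSq(S)^2X_v^T\Big).
\]
With $B^+$ the pseudoinverse, $\bo^\star-\bw_0=(I-B^+B)(\bo_0-\bw_0)+B^+\mathbf e$, and the two terms are orthogonal.

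The law of each $B_i$ is invariant under right rotations, and $B_i$ has full row rank because $\widehat H$ is invertible.
So $B_i=(B_iB_i^T)^{1/2}O_i$, where $O_i$ is uniform among matrices with orthonormal rows and is independent of $B_iB_i^T$.
Take independent $n_v\times n_v$ Wishart matrices $W_i$ with $p$ degrees of freedom.
The stack $Z$ of the blocks $W_i^{1/2}O_i$ is a standard Gaussian $N\times p$ matrix, and
\[
B=CZ,\qquad C=\operatorname{diag}\big((B_iB_i^T)^{1/2}W_i^{-1/2}\big).
\]
In particular the row space of $B$ is uniform, of dimension $\min(N,p)$.
This gives the first term of Eq.~\ref{error}.

Let $a$ and $b$ be the numerator and denominator of Eq.~\ref{gain}.
The matrices $B_iB_i^T/p$ and $X_vSq(S)^2X_v^T/p$ are quadratic forms in the coefficients of $f$ and of $q$, built from the blocks of $\widehat H$.
Both limiting forms are positive definite.
Apply Lemma \ref{lem:kry}, and apply its case $k=0$ to $W_i/p$.
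We obtain a random $\Delta\ge0$, not depending on $f$ and tending to zero in every $L^r$, such that
\[
\frac{a}{1+\Delta}I\preceq C^TC\preceq a(1+\Delta)I,\qquad
\Big\|\frac{\Gamma}{\nu^2a+\sigma^2b}-I\Big\|\le\Delta .
\]
Comparing the singular values of $B$ and $Z$, we get
\[
\frac{(1-\Delta)_+}{1+\Delta}\le\frac{\Tr\big(B^+\Gamma B^{+T}\big)}{(\nu^2+\sigma^2/G(f))\,\|Z^+\|_F^2}\le(1+\Delta)^2 .
\]
Now $\|Z^+\|_F^2$ is the trace of an inverse Wishart matrix, hence a sum of $\min(N,p)$ variables distributed as $1/\chi^2_{|N-p|+1}$.
Its mean is $\min(N,p)/(|N-p|-1)$.
Since $|N-p|\ge4$, its $L^2$ norm is at most $\sqrt3$ times its mean.
The Cauchy--Schwarz inequality completes the proof of Eq.~\ref{error}. \qed

\paragraph{Minimizers at finite size.}
By Eq.~\ref{error}, the gains of any minimizers of the exact loss within a class converge to the maximal gain of that class.
The function $G$ is continuous on the compact projective space of polynomials of degree at most $k$.
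The proofs below show that, on the closure of each of our three classes, all its maximizers have $f(0)\ne0$.
Minimizers of the exact loss therefore approach the set of optimal filters, and their rates approach the optimal rates.

\subsection{Proof of Theorem \ref{thm:parity}(a,b)}
\label{pf:parity}

Expand $q=\sum_{j<k}q_jP_j$ and set $\mathbf v(f)=(v_0,\dots,v_k)=(f(0),\kappa q_0,\dots,\kappa q_{k-1})$.
We have $\int f^2d\mu=f(0)^2+2f(0)\av q+\av{sq^2}$.
By Eq.~\ref{rec},
\begin{equation}
\label{ray}
\gamma G(f)=\frac{\mathbf v^TJ\mathbf v}{|\mathbf v|^2},\qquad
J=\begin{pmatrix}\gamma&\kappa&&\\ \kappa&1+\gamma&\ddots&\\ &\ddots&\ddots&\kappa\\ &&\kappa&1+\gamma\end{pmatrix}\in\mathbb R^{(k+1)\times(k+1)}.
\end{equation}
Let $J'$ be the lower right $k\times k$ block.
Its eigenvalues are the zeros of $P_k$, namely $s_j=1+\gamma+2\kappa\cos\frac{j\pi}{k+1}>0$ for $j=1,\dots,k$.
The largest is $s_1=\gamma\underline G_k$.

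(a) Suppose $v_0v_k\le0$.
Then $v_jv_{j+1}\le0$ for some $j$, and deleting the entries of $J$ that couple $j$ and $j+1$ does not decrease $\mathbf v^TJ\mathbf v$.
The two remaining blocks have size at most $k$, and each is dominated, as a quadratic form, by a principal submatrix of $J'$.
So $\gamma G(f)\le s_1$.

Consequently, $G(f)>\underline G_k$ implies $v_0v_k>0$.
The entry $v_k$ is a positive multiple of the coefficient of $s^k$ in $f$.
Thus $f$ has degree $k$ and has the same sign at $0$ as at $+\infty$, so it has an even number of positive roots.

(b) Let $h=\prod_{j=2}^k(s-s_j)$.
The polynomial $(s-s_1)h$ is a multiple of $P_k$, so the coefficients of $h$ in the basis $P_j$ form an eigenvector of $J'$ with eigenvalue $s_1$.
Its first entry is nonzero, since $J'$ is irreducible and tridiagonal.
Hence $(J-s_1I)\mathbf v(sh)=(c,0,\dots,0)^T$ with $c\ne0$.
For the real-rooted polynomial $f=(s-r)h$ we obtain
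\[
\mathbf v(f)^T(J-s_1I)\mathbf v(f)=-2rc\,h(0)+O(r^2).
\]
As $h(0)\ne0$, this is positive for small $r$ of the appropriate sign.

The real-rooted polynomials of degree at most $k$ form a compact subset of projective space, so $G$ has a maximum on them.
We have shown that it exceeds $\underline G_k$.
Every maximizer then has $v_0v_k>0$, so after normalization it is a schedule with $k$ finite, nonzero rates. \qed

Letting $r\downarrow0$ in the same family shows that schedules with $k$ positive rates approach the gain $\underline G_k$.

\subsection{Proof of Theorem \ref{thm:opt}}
\label{pf:opt}

(a) The function $\sin((k+1)\vartheta)+\kappa\sin((k+2)\vartheta)$ is positive at $\frac{\pi}{k+2}$ and negative at $\frac{\pi}{k+1}$.
Let $\vartheta$ be a zero between them, and put $\lambda=1+\gamma+2\kappa\cos\vartheta$.
Then $P_k(\lambda)+\kappa P_{k+1}(\lambda)=0$.
Together with Eq.~\ref{rec}, this shows that $v_j=P_{k-j}(\lambda)/P_k(\lambda)$ satisfies $J\mathbf v=\lambda\mathbf v$.
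All $v_j$ are positive.
By the Perron--Frobenius theorem, $\lambda$ is the largest eigenvalue of $J$ and is simple.
This proves that $\vartheta$ and the optimal filter are unique, and gives the gain.

The generating function $\sum_jU_j(x/2)t^j=(1-xt+t^2)^{-1}$ yields
\[
q(s)=\frac{1}{\kappa P_k(\lambda)}\sum_{j=0}^{k-1}P_{k-1-j}(\lambda)P_j(s)=\frac{P_k(\lambda)-P_k(s)}{(\lambda-s)P_k(\lambda)}.
\]
Writing $W(s)=sP_k(s)$, we get
\[
f_k(s)=1+sq(s)=\frac{W(\lambda)-W(s)}{(\lambda-s)P_k(\lambda)}.
\]
The equation for $\vartheta$ reads $(1+\kappa\cos\vartheta)\sin((k+1)\vartheta)=-\kappa\sin\vartheta\cos((k+1)\vartheta)$.
Squaring it gives $\lambda\sin^2((k+1)\vartheta)=\gamma\sin^2\vartheta$.
So $W(\lambda)=\sqrt{\gamma\lambda}$, and Eq.~\ref{fk} follows.

(b) The roots of $f_k$ are the solutions of $W(s)=\sqrt{\gamma\lambda}$, except for the simple solution $s=\lambda>s_1$.
The zeros of $W$ are $s_1>\dots>s_k>s_{k+1}:=0$.
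On $(-\infty,0]$ its derivative does not vanish, and $W$ runs from $(-1)^{k+1}\infty$ to $0$.
There is thus one simple negative root if $k$ is odd, and none if $k$ is even.

(c) For $s=1+\gamma+2\kappa\cos\phi$ with $0<\phi<\pi$, we have
\[
W(s)=\mathcal E(\phi)\sin((k+1)\phi),\qquad\mathcal E(\phi)=s/\sin\phi .
\]
The identity $s^2-(1-\gamma)^2\sin^2\phi=((1+\gamma)\cos\phi+2\kappa)^2$ shows that $\mathcal E\ge|1-\gamma|$.
If $\kappa\le1/2$, then
\[
\mathcal E\ge(1-\kappa)(1+\kappa)\ge\kappa(1+\kappa)>\sqrt{\gamma\lambda}.
\]
For $1\le j\le\lfloor k/2\rfloor$, the interval $I_j=(s_{2j+1},s_{2j})$ contains the point with $(k+1)\phi=(2j+\frac12)\pi$, where $W=\mathcal E$.
Since $W$ vanishes at both ends of $I_j$, this interval contains two distinct roots of $f_k$.
With (b), this accounts for all $k$ roots.

(d) Every positive root of $f_k$ lies in some $I_j$.
Each $I_j$ contains at most two, because $W'$ has only one zero there and that zero is simple.
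For $2j<k$, the interval $I_j$ corresponds to an arc of length $\pi/(k+1)$ in $\phi$.
It contains two roots if $\mathcal E>\sqrt{\gamma\lambda_k}$ on this arc, and none if $\mathcal E<\sqrt{\gamma\lambda_k}$ on it.

As $k\to\infty$ we have $\sqrt{\gamma\lambda_k}\to\kappa(1+\kappa)$, a value that $\mathcal E$ takes at most twice.
The fraction of nonreal roots therefore tends to $1/\pi$ times the length of
\[
\{\phi:\mathcal E(\phi)<\kappa(1+\kappa)\}=\{\phi:\kappa(1+\kappa)\sin\phi-2\kappa\cos\phi>1+\gamma\}.
\]
The last inequality forces $\sin\phi>0$, and the sinusoid in it has amplitude $\sqrt{\gamma(4+s_+)}$.
This gives Eq.~\ref{fraction}.
The length is positive because $\gamma(4+s_+)-(1+\gamma)^2=(1+\kappa)^2(2\kappa-1)$. \qed

\subsection{Proof of Theorems \ref{thm:shared}(a) and \ref{thm:parity}(c)}
\label{pf:even}

We first check that an optimal shared rate exists for $k\ge2$.
In projective space, the closure of the shared filters adds only the point $s^k$.
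With $\mu_j=\int s^jd\mu$, Eq.~\ref{gain} gives
\[
\frac{d}{dr}\log G\big((s-r)^k\big)\Big|_{r=0}=2k\Big(\frac{\mu_{2k-2}}{\mu_{2k-1}}-\frac{\mu_{2k-1}}{\mu_{2k}}\Big)>0,
\]
by the Cauchy--Schwarz inequality.
So the maximum is not at $s^k$.

From now on we regard a filter as a polynomial in $y$, and write $f=1+y\,u(y)$.
We measure its gain by $\xi(f)=(\gamma G(f)-1-\gamma)/\kappa$.
Since $\kappa q=\delta u$,
\begin{equation}
\label{xi}
\xi(f)=\frac{2\delta\av u+\delta^2\av{xu^2}-1/\kappa}{1+\delta^2\av{u^2}}.
\end{equation}
From $0<G<G_\infty$ we get $-1/\delta<\xi(f)<2$.
For real $\xi$, the difference $\xi(f)-\xi$ has the sign of
\begin{equation}
\Phi_\xi(u)=2\delta\av u+\delta^2\av{(x-\xi)u^2}-\xi-1/\kappa .
\end{equation}
The next lemma bounds the gain of ascent.
Its conclusion is exactly the inequality needed to compare a negative rate with its reflection.

\begin{lemma}
\label{lem:ascent}
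Let $k\ge2$, let $f=\prod_{i=1}^k(1+\beta_iy)$ with all $\beta_i\ge0$, and let $\xi=\xi(f)$.
Then $\av{x(x-\xi)y^{2k-3}}\ge0$.
\end{lemma}

\begin{proof}
Suppose not.
Lemma \ref{lem:semi}(i) then gives $\xi>10/7$.
Put $g(n)=\av{(\xi-x)y^n}$, so that $g(n+1)-g(n)=\delta\av{x(\xi-x)y^n}$.
Our assumption says that $g(2k-2)>g(2k-3)$.
Hence the minimum of $g$ on $\{0,\dots,2k-2\}$ is attained at some $n\le2k-3$, and at this $n$ we have $\av{x(\xi-x)y^n}\ge0$.
By Lemma \ref{lem:semi}(ii),
\[
g(n)\ge g(n)-\frac1\xi\av{x(\xi-x)y^n}=\frac1\xi\av{(\xi-x)^2y^n}\ge\frac34 .
\]
The polynomial $u^2$ has nonnegative coefficients and degree at most $2k-2$.
With $a=u(1)$, it follows that
\begin{equation}
\label{asc1}
\av{(\xi-x)u^2}\ge\tfrac34a^2 .
\end{equation}

Next, $\av{\eta^{2i}}\le\delta^2$ for $i\ge1$, so $\av{y^{j-1}}\le1+\delta^2(2^j-2)/4$ for all $j\ge1$.
Sum this against the coefficients of $f$, and use $f(2)\le f(1)^2=(1+a)^2$:
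\begin{equation}
\label{asc2}
\av u\le a+\frac{\delta^2}{4}\big(f(2)-1-2a\big)\le a+\frac{\delta^2a^2}{4}.
\end{equation}

Finally, $1/\kappa=\delta(1+1/\kappa^2)\ge\delta+\delta^3$.
Eqs.~\ref{asc1} and \ref{asc2} now give
\[
-\Phi_\xi(u)\ge\Big(\frac34-\frac\delta2\Big)(\delta a)^2-2\delta a+\Big(\frac{10}{7}+\delta+\delta^3\Big).
\]
This quadratic in $\delta a$ is strictly positive, because for $\delta\le1/2$
\[
\Big(\frac34-\frac\delta2\Big)\Big(\frac{10}7+\delta+\delta^3\Big)\ge\frac{15}{14}-\frac{\delta^2(1-\delta)}{2}\ge\frac{15}{14}-\frac1{16}>1 .
\]
This contradicts $\Phi_\xi(u)=0$.
\end{proof}

Now let $k$ be even and $\alpha\le0$.
Put $\beta=-(1+\gamma)\alpha$ and $\varphi=1+\beta\ge1$.
The filters of the rate $\alpha$ and of the reflected rate $2/(1+\gamma)-\alpha$ are
\[
f_-=(1+\beta y)^k=(\varphi y-\eta)^k,\qquad f_+=(1-(\beta+2)y)^k=(\varphi y+\eta)^k .
\]
Let $\xi=\xi(f_-)$ and $\varepsilon=\delta\xi\in(-1,1)$.
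Write $f_\pm=1+yu_\pm$, and put $d=(u_+-u_-)/2$ and $\bar u=(u_++u_-)/2$.
Since $\Phi_\xi(u_-)=0$, Eq.~\ref{reflect} is equivalent to
\begin{equation}
\label{goal}
D:=\frac{\Phi_\xi(u_+)-\Phi_\xi(u_-)}{4\delta}=\av{d\,\big(1+(\eta-\varepsilon)\bar u\big)}>0 .
\end{equation}

\subsubsection{Four or more steps}

Let $e_j=\binom kj\varphi^{k-j}\eta^jy^{k-1-j}$ for $0\le j\le k-1$.
The binomial theorem gives
\[
d=\sum_{j\text{ odd}}e_j,\qquad \bar u=u_0-\frac{1-\eta^k}{y},\qquad\text{where}\quad u_0=\sum_{j\text{ even}}e_j .
\]
Using $\varepsilon-\eta=1+\varepsilon-y$, we obtain
\begin{equation}
\label{split}
D=\delta\av{(x-\xi)\,d\,u_0}+\av{dK},\qquad K=\eta^k+(1+\varepsilon)\frac{1-\eta^k}{y}.
\end{equation}
The product $du_0$ is a nonnegative combination of the terms $x^{2i+1}y^{2k-3-2i}$.
By Lemma \ref{lem:ascent} and Lemma \ref{lem:semi}(iii), the first term in Eq.~\ref{split} is nonnegative.

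It remains to show that $\av{dK}>0$.
For odd $j\le k-3$, the factor $1/y$ in $K$ cancels against a power of $y$ in $e_j$.
Since $1-\eta^k$ is even and nonnegative, $\av{e_jK}\ge0$.
For $j=1$, keep only the linear terms in the expansions of $y^{k-2}$ and $y^{k-3}$.
Using $k-2\ge2>1+\varepsilon$ and $k-3\ge1$,
\[
\frac{\av{e_1K}}{k\varphi^{k-1}}\ge(k-2)\av{\eta^{k+2}}+(1+\varepsilon)(k-3)\av{\eta^2(1-\eta^k)}\ge(1+\varepsilon)\delta^2 .
\]
For $j=k-1$, the identity $(1-\eta^k)/y=\sum_{l<k}(-\eta)^l$ gives
\[
\frac{\av{e_{k-1}K}}{k\varphi}=-(1+\varepsilon)\sum_{i=k/2}^{k-1}\av{\eta^{2i}} .
\]
By induction $\mathrm{Cat}_i\le4^{i-1}/i$, so $\av{\eta^{2i}}\le\delta^2/i$.
Also $\sum_{i=k/2}^{k-1}1/i<1$ for $k\ge4$.
Since $\varphi\ge1$, we conclude that $\av{e_1K}+\av{e_{k-1}K}>0$.
This proves Eq.~\ref{goal}.

\subsubsection{Two steps}

Let $a=\varphi^2-1\ge0$ and $t=\delta^2\le1/4$.
Here $d=2\varphi\eta$ and $\bar u=a+(a+2)\eta$, so $D=2\varphi t\,(a-\varepsilon(a+2))$.
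Also $u_-=a+\beta^2\eta$.
By Eq.~\ref{xi} and $\delta/\kappa\ge t$,
\[
\varepsilon\le\frac{2ta+2t^2a\beta^2-t}{1+ta^2+t^2\beta^4}.
\]
Using the identity $2(a+2)\beta^2-\beta^4=a^2$, and then $t\le1/4$, we find
\begin{align*}
(1+ta^2+t^2\beta^4)\big(a-\varepsilon(a+2)\big)&\ge a+t(1-t)a^3-t(2a^2+3a-2)\\
&\ge t\Big(2+\frac a4(3a-2)(a-2)\Big).
\end{align*}
The product $(3a-2)(a-2)$ is negative only for $2/3<a<2$, where it is at least $-4/3$.
The last expression is therefore at least $4t/3$, and $D>0$.
This completes the proof of Theorem \ref{thm:shared}(a). \qed

To prove Theorem \ref{thm:parity}(c), note that by parity the two rates of an optimal schedule have the same sign.
Suppose that both are negative.
If they are equal, Eq.~\ref{reflect} contradicts optimality.
If they are distinct, all nearby quadratics have real roots, so the filter is an unconstrained local maximum of the Rayleigh quotient in Eq.~\ref{ray}.
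Such a local maximum is global, so the filter is $f_2$.
This contradicts Theorem \ref{thm:opt}(b). \qed

\subsection{Proof of Theorem \ref{thm:shared}(b,c)}
\label{pf:odd}

(b) Fix an odd $k\ge3$.
In both limits, $\delta\to0$.
The rate zero has $\xi=-1/\kappa<0$.
A positive rate $\alpha=t/(1+\gamma)$ has $u(y)=-tR(ty)$, where $R(t)=\sum_{j<k}(1-t)^j$.
Since $k$ is odd, $R$ is positive on the real line, so $\av u<0$.
The rational function $\ell(t)=tR'(t)/R(t)$ is bounded, as is $t\ell'(t)$, and $\ell(t)\to k-1$ as $t\to\infty$.
Hence $u(y)/u(1)=1+\ell(t)\eta+O(\delta^2)$, uniformly in $t>0$.
Eq.~\ref{xi} gives
\begin{equation}
\label{pos}
\xi\le\frac{\delta^2\av{u^2}\big(2\ell(t)\delta+O(\delta^2)\big)-1/\kappa}{1+\delta^2\av{u^2}} .
\end{equation}
With a negative rate, we can give $a=u(1)$ any positive value.
If $a\to\infty$, then $u(y)/a=1+(k-1+o(1))\eta+O(\delta^2)$.

Let $\gamma\to\infty$.
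By Eq.~\ref{pos}, all positive rates have $\xi\le O(\delta)$.
The negative rate with $a=1/\delta$ has $\xi\to1$ by Eq.~\ref{xi}, and is therefore better.

Let $\gamma\to0$, so that $\kappa\sim\delta$.
The negative rate with $a=\delta^{-2}$ has $\xi=(2k-1+o(1))\delta$.
By Eq.~\ref{pos}, a positive rate can have $\xi>0$ only if $\av{u^2}\ge c\delta^{-4}$, for a constant $c>0$.
This forces $t\to\infty$, and then $\xi\le(2k-2+o(1))\delta$.
Again the negative rate is better.

(c) The semicircle density vanishes like a square root at $s_+$.
For a fixed $r\in\{0,s_+/4\}$, reweight it by $(s-r)^n$ on $s>r$ and normalize.
By Laplace's method, $n(s_+-s)/(s_+-r)$ converges with all moments to the Gamma law of shape $3/2$.
The mean of $s$ is thus
\begin{equation}
\label{lap}
s_+-\frac{3(s_+-r)}{2n}+o(1/n),
\end{equation}
and its variance is $O(n^{-2})$.
The same holds if we restrict to $s\ge s_+/2$ and include the fixed factor $s^{-2}$.

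For a schedule with no positive rate, Lemma \ref{lem:ascent} gives $\xi\le\av{x^2y^n}/\av{xy^n}$ with $n=2k-3$.
Under the weight $y^n$, this ratio is the mean of $x$ plus its variance divided by its mean.
Eq.~\ref{lap} with $r=0$ yields $\gamma G\le s_+\big(1-\frac{3}{4k}\big)+o(1/k)$.

For the shared rate $\alpha=4/s_+$, we have $|f|\le1$ and $|q|\le k\alpha$ on $[0,s_+/2]$, while $|f|=3^k$ at $s=s_+$.
Up to an error that is exponentially small in $k$,
\[
\gamma G_k(\alpha)=\frac{\av{1_{s\ge s_+/2}\,f^2/s}}{\av{1_{s\ge s_+/2}\,f^2/s^2}} .
\]
Eq.~\ref{lap} with $r=s_+/4$ and $n=2k$ shows that this equals $s_+\big(1-\frac9{16k}\big)+o(1/k)$. \qed

\end{document}
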